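# Algorithms and Hardness for the Ratio of a Bulk-Discount Cost to a Monotone k-Submodular Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can minimize the ratio of an explicit bulk-discount cost to an arbitrary monotone $k$-submodular function on $n$ elements. The cost is a sum of concave functions of linear forms, none discounting more steeply than $z^\beta$, for a fixed $\beta\in[0,1)$. Let $N=nk$. When each element–label pair occurs in $N^{o(1)}$ terms of the cost, we give a deterministic polynomial-time $O(N^{(1-\beta)\theta+\varepsilon})$-approximation for every fixed $\varepsilon>0$. Here $\theta=1/4$ for $k\le n$, and $\theta=\ln n\ln k/\ln^2N$ for $k\ge n$. Under the Hypergraph Dense versus Random conjecture, this exponent is optimal for every $\beta$ and every polynomial growth rate of $k$. With no bound on the number of occurrences, we obtain the exponent $(1-\beta)\min\{0.332,\ \theta+3\sqrt{1-\beta}\}$, up to a logarithmic factor. All our algorithms allow a matroid constraint, such as a total or individual size constraint.

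**Keywords:** $k$-submodular function · concave cost · log-density · approximation

## 1 Introduction

Placing sensors of $k$ types, or seeding campaigns for $k$ products, requires a trade-off between cost and quality. Chan, Loukides and Su [4] model this trade-off as *RS-k minimization*: minimize $f/g$, where $f$ and $g$ are monotone $k$-submodular. If both functions are black boxes, the problem is hard to approximate within roughly $\sqrt n$, already for $k=1$ [1].

In applications, however, only the quality $g$ is a black box. The cost $f$ is a known price list with bulk discounts, such as the powers $z^\beta$ used in [4]. We ask how much this knowledge is worth.

Let $V$ be a set of $n$ elements, and let $N=nk\ge2$. An *item* is a pair $e=(u,i)\in V\times[k]$. We identify a vector $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$ with the set of items $\{(u,i):u\in X_i\}$, and call it a *labeling*. A function on labelings is monotone $k$-submodular exactly when it is monotone and submodular on the subsets of every labeling [13].

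A *$\beta$-discount cost*, for $\beta\in[0,1)$, is a function

$$f(\mathbf x)=\sum_q\varphi_q\Big(\sum_{e\in\mathbf x}c_{qe}\Big),\qquad c_{qe}\ge0,$$

where each $\varphi_q$ is concave and nondecreasing, $\varphi_q(0)=0$, and

$$\varphi_q(\lambda z)\le\lambda^\beta\varphi_q(z)\qquad\text{for }0<\lambda\le1.\tag{1}$$

The power $z^\beta$ satisfies (1). For $\beta=0$ the condition is vacuous, so fixed charges are included. The *width* $\Delta\ge1$ bounds the number of terms $q$ with $c_{qe}>0$ for any one item $e$.

A labeling is *feasible* if it is independent in a given matroid on $V\times[k]$. We minimize $f(\mathbf x)/g(\mathbf x)$ over feasible labelings with $g(\mathbf x)>0$, and write OPT for the minimum. Throughout,

$$\xi=\min\Big\{\frac12,\frac{\ln n}{\ln N}\Big\},\qquad\theta=\xi(1-\xi).$$

**Applications.** The costs in the experiments of [4] have width one. Larger widths arise when several discounts apply together.

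*1. Sensor placement:* A sensor is discounted with others of the same type, with others installed in the same building, and with others using the same gateway. This cost has width three, and $g$ is the joint entropy [11].

*2. Influence maximization:* An incentive involves a product, an agency and a region, each with its own volume discount. Here $g$ is the expected spread in the $k$-topic cascade model [11].

**Contributions.** Fix $\beta$ and $\varepsilon>0$.

1. We give a deterministic polynomial-time algorithm, k-BundleRatio, with ratio $O(N^{(1-\beta)\theta+\varepsilon})$ for width $N^{o(1)}$ (Theorem 4(a)). It needs only value queries to $g$. It also handles the size constraints proposed in [4].

2. For unrestricted width, we obtain the exponent $(1-\beta)\min\{0.332,\ \theta+3\sqrt{1-\beta}\}$, up to a factor $O(\log2\Delta)$ (Theorem 4(b,c)).

3. Under the Hypergraph Dense versus Random conjecture, the exponent $(1-\beta)\theta$ cannot be lowered by $\varepsilon$, even at a constant width depending on $\varepsilon$. This holds for $k=\lceil n^\kappa\rceil$ with any fixed $\kappa\ge0$ (Theorem 5).

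For example, take square-root discounts and $k=1$. The previous exponent was $1/2$. We obtain $0.166$ for unrestricted width, and the conditionally optimal $1/8+\varepsilon$ for subpolynomial width.

## 2 Related Work

Bai et al. [1] introduced the case $k=1$. They gave an $O(\sqrt n\log n)$-approximation and a nearly matching oracle lower bound. Qian et al. [12] bounded the greedy algorithm in terms of curvature. The work of [4] extended that bound to general $k$, as $k$ times a product of up to $k$ curvature terms.

The closest work on our costs is by Iyer and Bilmes [10], for $k=1$. They record an $O(n^{1-\beta})$ guarantee for sums of $\beta$-th powers. They also obtain a constant factor in time exponential in the number of terms. We place no bound on that number.

The exponent $1/4$ comes from the log-density framework of Bhaskara et al. [2]. Chlamtáč, Dinitz and Makarychev [6] obtained it for Minimum $k$-Union, which corresponds to fixed charges and the quality function $\min\{|\mathbf x|,s\}$. For that function all items are interchangeable. When quality is a coverage function, the corresponding covering problem is Red-Blue Set Cover. There Chlamtáč, Makarychev and Vakilian [7] obtained the exponent $1/3$ in the number of sets, against a conditional lower bound of $1/4$. For the related Label Cover problem, the algorithm of [8] reaches the log-density threshold on semirandom instances.

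We use several known ideas. Replacing a concave function by lines, each with a fixed and a unit price, is standard (see [10]). Our search is a recursive greedy algorithm in the style of [3, 5]. The partitioning in Section 5.1 resembles the density-restoring partitions of [9]. Buying frequent resources and then guessing one more, as in Lemma 4 and Section 5.2, follows [6, 7]. Our hard instances are adapted from [6].

The main new step is Theorem 2. From the cost alone, it builds a polynomial-size catalog that serves every quality function at once.

## 3 Preliminaries

We assume $g(\emptyset)=0$, unit-cost real arithmetic, and oracles for $g$, the matroid and each $\varphi_q$. The coefficients $c_{qe}$ are explicit. We write $g(A\mid\mathbf x)=g(\mathbf x\cup A)-g(\mathbf x)$ and $\ell=\lceil\log_2N\rceil+2$. Each $\varphi_q$ is subadditive, by concavity.

**Definition 1 (Resource system).** A *resource system* has a set $E$ of at most $N$ items and a finite set $\Gamma(e)$ of resources for each item. Each resource $r$ has a *mass* $\mu_r\in(0,1]$ and a *weight* $w_r\ge\mu_r$. The system has *load* $\Lambda\in[1,2N]$ if $\mu(\Gamma(e))\le\Lambda$ for all $e$.

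A *bundle* is a set $Y$ of resources. We write $\rho_Y(e)=\mu(\Gamma(e)\setminus Y)$, and say that $Y$ *serves* $e$ if $\rho_Y(e)<1$.

**Definition 2 (Cheap set).** A nonempty set $S\subseteq E$ is *$\alpha$-cheap* if some bundle $R^*$ has $w(R^*)\le|S|/\alpha$ and $\rho_{R^*}(e)\le1/2$ for all $e\in S$.

**Definition 3 (Plan and catalog).** A *plan of height $H$* for a nonempty set $A\subseteq E$ is a rooted tree with all leaves at depth $H$ and a bundle at every non-root vertex, such that:

- each item of $A$ is attached to one leaf, and is served by the union of the bundles on the path to that leaf;
- the weights of the bundles, summed over the vertices, total at most $4H\ell|A|$.

An *$\alpha$-catalog of height $H$* is a family $\mathcal Y$ of bundles with the following property. Every $\alpha$-cheap set of at most $n$ items has a nonempty subset with a plan of height $H$ whose bundles lie in $\mathcal Y$.

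## 4 The k-BundleRatio Algorithm

The algorithm guesses a quality $\gamma$ and a cost $\sigma$ per item. It turns $f$ into a resource system, computes a catalog, and searches the catalog greedily.

Let $\Lambda=2\min\{\Delta,n^{1-\beta}\}$. In this section we assume that an $\alpha_0$-catalog of constant height $H$, with $\alpha_0\ge1$, can be computed in polynomial time for every system of load $\Lambda$. Set $I=\lceil\log_2\Delta\rceil$ and $\alpha=(I+1)\alpha_0$.

> **Algorithm: k-BundleRatio**
> **Input:** $f$, $g$, the matroid. **Output:** A feasible labeling.
>
> 1. If a feasible item $e$ has $f(e)=0<g(e)$, return $\{e\}$.
> 2. For all positive $\gamma=2^{-i}g(e)$ and $\sigma=2^{4-i'}f(e')$, where $e,e'$ are items and $0\le i,i'\le\ell$:
>    - set $\tau=\alpha^{1-\beta}\sigma$ and $p=\gamma/(80H\ell)$;
>    - build the system of Section 4.1 and an $\alpha_0$-catalog $\mathcal Y$ for it;
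>    - record Extend$(0,\emptyset,\emptyset)$.
> 3. Return the nonempty recorded labeling of least ratio.

> **Procedure: Extend$(j,\mathbf x,Y)$**
>
> 1. If $j=H$: while some $e\in E$ is served by $Y$, keeps $\mathbf x\cup\{e\}$ feasible, and has $g(e\mid\mathbf x)\ge\gamma/2$, add $e$ to $\mathbf x$.
> 2. If $j<H$: while there is $Y'\in\mathcal Y$ such that $\mathbf x'=$ Extend$(j+1,\mathbf x,Y\cup Y')$ has $g(\mathbf x')-g(\mathbf x)>p\,w(Y')$, *accept* this call and set $\mathbf x\leftarrow\mathbf x'$.
> 3. Return $\mathbf x$.

All choices follow a fixed order.

### 4.1 From Discounts to Resources

Let $E$ consist of the items with $f(e)\le n^{1-\beta}\tau$. If $E$ is empty, the guess is skipped.

Consider $e\in E$, a term $q$ with $c=c_{qe}>0$, and a *level* $i\in\{0,\dots,I\}$ with $\varphi_q(c)>2^{-i}\tau$. Define

$$v_{qei}=\max\{\varphi_q(tc):t\in[n],\ \varphi_q(tc)>2^{-i}\tau t\}.$$

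Let $b$ be the integer with $2^{b-1}\tau<v_{qei}\le2^b\tau$. Put the resource $(q,i,b)$ into $\Gamma(e)$, with mass $2^{-i}$ and weight $2^b>2^{-i}$. Informally, buying this resource lowers the unit price in term $q$ to $2^{-i}\tau$.

The resources of a pair $(q,e)$ have total mass at most $2\min\{1,\varphi_q(c_{qe})/\tau\}$. Hence the system has load $\Lambda$.

**Lemma 1.** *If $Y$ serves every item of a labeling $\mathbf x\subseteq E$, then $f(\mathbf x)\le\tau(w(Y)+3|\mathbf x|)$.*

*Proof.* Take $e\in\mathbf x$ and $q$ with $c_{qe}>0$. The resources of this pair, if any, occupy consecutive levels $i_0,\dots,I$. Let $\rho_{qe}$ be the mass of those outside $Y$, and put $a_{qe}=2\rho_{qe}+2^{-I}$. Then $\sum_qa_{qe}\le3$.

Suppose no resource of the pair lies in $Y$. We claim that $\varphi_q(c_{qe})\le\tau a_{qe}$. If the pair has no resources, then $\varphi_q(c_{qe})\le2^{-I}\tau$. Otherwise $i_0\ge1$ because $\rho_{qe}<1$, and so $\varphi_q(c_{qe})\le2^{1-i_0}\tau\le2\rho_{qe}\tau$.

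Assign every other pair to its resource in $Y$ of largest level $i$. Then $2^{-i}\le a_{qe}$. Suppose $t\ge1$ items are assigned to $r=(q,i,b)$, and let $e$ have the largest coefficient among them. The value of $\varphi_q$ on the sum of their coefficients is at most

$$\varphi_q(tc_{qe})\le\max\{v_{qei},\,2^{-i}\tau t\}\le\tau(w_r+2^{-i}t).$$

Summing these bounds and using subadditivity proves the lemma. □

**Lemma 2.** *Every nonempty labeling $S_0$ with $f(S_0)\le\sigma|S_0|/16$ contains an $\alpha_0$-cheap set.*

*Proof.* Let $z_q=\sum_{e\in S_0}c_{qe}$, and ignore terms with $z_q=0$. The shares $y_{qe}=c_{qe}\varphi_q(z_q)/z_q$ sum to $f(S_0)$. By (1) and concavity of the $\beta$-th power, we also have $\sum_{e\in S_0}f(e)\le n^{1-\beta}f(S_0)$. Markov's inequality therefore shows that

$$S=\Big\{e\in S_0\cap E:\sum_qy_{qe}\le\sigma/4\Big\}$$

has at least $|S_0|/2$ items.

Let $R^*$ contain the level-$i$ resource of $(q,e)$ whenever that resource exists, $e\in S$, and $y_{qe}\le2^{-i}\sigma$. For $e\in S$, this gives $\rho_{R^*}(e)\le\sum_q2y_{qe}/\sigma\le1/2$.

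Take one such triple $(q,e,i)$. Let $t$ attain $v_{qei}$, and put $\lambda=tc_{qe}/z_q$. If $\lambda\ge1$, concavity gives $v_{qei}\le ty_{qe}\le2^{-i}\tau t$, contrary to the choice of $t$. So $\lambda<1$, and

$$2^{-i}\tau t<v_{qei}\le\lambda^\beta\varphi_q(z_q)=\lambda^{\beta-1}ty_{qe}\le\lambda^{\beta-1}2^{-i}\sigma t,$$

where the second inequality is (1). Since $\tau=\alpha^{1-\beta}\sigma$, we get $\lambda<1/\alpha$. Hence $v_{qei}\le\alpha^{-\beta}\varphi_q(z_q)$.

For fixed $q$ and $i$, the weights in $R^*$ are distinct powers of two. They therefore sum to at most $4\alpha^{-\beta}\varphi_q(z_q)/\tau$. Thus

$$w(R^*)\le\frac{4(I+1)f(S_0)}{\alpha\sigma}\le\frac{|S|}{\alpha_0}.\qquad\square$$

### 4.2 Following a Plan

**Lemma 3.** *Let $\mathbf x=$ Extend$(0,\emptyset,\emptyset)$.*

*(a) We have $f(\mathbf x)\le(80H^2\ell+6)(\tau/\gamma)\,g(\mathbf x)$.*

*(b) Suppose a feasible labeling $A^*$ has a plan of height $H$ from $\mathcal Y$, and $g(A)\ge\gamma|A|$ for all $A\subseteq A^*$. Then $g(\mathbf x)>0$.*

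*Proof.* (a) Consider the accepted calls all of whose non-root ancestors were also accepted. At each depth, their gains sum to $g(\mathbf x)$. So the union $Y$ of their bundles has $w(Y)\le Hg(\mathbf x)/p$. This union serves every item of $\mathbf x$. Also $|\mathbf x|\le2g(\mathbf x)/\gamma$. Now apply Lemma 1.

(b) For a vertex $\nu$ of the plan, let $Y_\nu$ be the union of the bundles on its root path. Let $W_\nu$ be the total weight strictly below $\nu$. We prove the following claim by induction from the leaves.

*Claim.* Let $\nu$ have depth $j$. Let $A$ be a set of items attached in its subtree, disjoint from a labeling $\mathbf y$, with $\mathbf y\cup A$ feasible. Let $\mathbf y'=$ Extend$(j,\mathbf y,Y_\nu)$ and $G=g(\mathbf y')-g(\mathbf y)$. Then some $A'\subseteq A$ satisfies

$$g(A'\mid\mathbf y)+\gamma|A\setminus A'|\le5G+\tfrac\gamma2|A|+5pW_\nu.\tag{2}$$

The call adds $d\le2G/\gamma$ items. Delete from $A$ the at most $d$ items that share an element of $V$ with an added item. By matroid augmentation, deleting at most $d$ more leaves a set $A_1$ with $\mathbf y'\cup A_1$ feasible. Hence $\gamma|A\setminus A_1|\le4G$. By monotonicity,

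$$g(A'\mid\mathbf y)\le G+g(A'\mid\mathbf y')\qquad\text{for all }A'\subseteq A_1.$$

If $j=H$, each $e\in A_1$ is served by $Y_\nu$ and was not added. Thus $g(e\mid\mathbf y')<\gamma/2$. By submodularity, $A'=A_1$ satisfies (2).

If $j<H$, split $A_1$ among the children of $\nu$. For a child carrying the bundle $Y'$, the call Extend$(j+1,\mathbf y',Y_\nu\cup Y')$ gains at most $p\,w(Y')$, because the loop has stopped. Apply the induction hypothesis to each such call, and let $A'$ be the union of the resulting sets. Submodularity gives

$$g(A'\mid\mathbf y')+\gamma|A_1\setminus A'|\le\tfrac\gamma2|A_1|+5pW_\nu,$$

and (2) follows.

Apply the claim at the root with $A=A^*$. The left side of (2) is at least $\gamma|A^*|$, while $5pW_\nu\le\gamma|A^*|/4$. Hence $g(\mathbf x)\ge\gamma|A^*|/20$. □

**Theorem 1.** *Given the assumed catalogs, k-BundleRatio runs in polynomial time and has approximation ratio $O(\alpha_0^{1-\beta}\ell^2\log2\Delta)$.*

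*Proof.* Every iteration of a loop in Extend adds an item, so each guess makes $O(((n+1)|\mathcal Y|)^H)$ calls. The number of guesses is polynomial. If step 1 returns an item, that item is optimal, so assume it does not.

Order the items of an optimal labeling $\mathbf x^*$, and let $m_e$ be their successive marginal gains. Then $m(\mathbf x^*)=g(\mathbf x^*)$, and $g(A)\ge m(A)$ for $A\subseteq\mathbf x^*$.

Put $G=\max_{e\in\mathbf x^*}g(e)$. Items with $m_e\le G/(2n)$ contribute at most half of $g(\mathbf x^*)$. So for some $\gamma=2^{-i}G$ with $1\le i\le\ell$, the set $S_0=\{e\in\mathbf x^*:\gamma<m_e\le2\gamma\}$ satisfies

$$\gamma|S_0|\ge g(\mathbf x^*)/(4\ell).$$

Let $F=\max_{e\in S_0}f(e)>0$. Since $F/n\le f(S_0)/|S_0|\le F$, some guess $\sigma$ has $\sigma/32\le f(S_0)/|S_0|\le\sigma/16$. For these guesses, $\sigma/\gamma\le128\ell\cdot\mathrm{OPT}$.

By Lemma 2 and the catalog property, a nonempty subset of $S_0$ has a plan. Lemma 3 then gives a nonempty labeling of ratio $O(\ell\tau/\gamma)=O(\alpha^{1-\beta}\ell^2)\cdot\mathrm{OPT}$. □

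## 5 Constructing Catalogs

For a nonempty set $U\subseteq E$, let $Q_U(r)$ be the fraction of items $e\in U$ with $r\in\Gamma(e)$. Our bundles contain the resources that are frequent in some $U$, relative to their weight.

**Lemma 4.** *For every nonempty $U\subseteq E$ and $t\in[n]$, one can compute in polynomial time a bundle $Y=Y(U,t)$ with $w(Y)\le\ell t$ such that every $r\notin Y$ satisfies*

$$\sum_{e\in U:\,r\in\Gamma(e)}\frac{\mu_r}{1+\rho_Y(e)}\le\frac{w_r|U|}{t}.\tag{3}$$

*In particular, $w_r/\mu_r\ge tQ_U(r)/(2\Lambda)$ for $r\notin Y$.*

*Proof.* Start with $Y=\emptyset$ and repeatedly add a resource violating (3). The nonnegative potential $\sum_{e\in U}\ln(1+\rho_Y(e))$ starts at no more than $\ell|U|$. Adding $r$ lowers it by at least the left side of (3), which exceeds $w_r|U|/t$. This bounds $w(Y)$. The last statement follows from $1+\rho_Y(e)\le2\Lambda$. □

### 5.1 Systems of Small Load

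**Theorem 2.** *For every integer $J\ge1$ there is a constant $C_J$ such that, for every system of load $\Lambda$, an $\alpha_0$-catalog of height $J$ can be computed in polynomial time, where*

$$\alpha_0=C_J\,N^\theta\big(N^{1/J^2}\Lambda\big)^{(J+1)/2}.$$

The idea is to enclose the unknown cheap set in smaller and smaller computable sets, called cells. At depth $j$, we refine a cell until no simple test can concentrate the cheap set faster than the $(j/J)$-th power of the loss in size. We then show that resources missed at every depth are used by few items of the cheap set, relative to their weight. This is incompatible with cheapness.

*Proof.* Put $u_j=j/J$, $M=16J^3$, $K=N^{2/M}$ and $D_j=(M+1)^{J-j}$. In this proof, $0^0=1$.

*Step 1: the catalog.* For $\emptyset\ne U'\subseteq U\subseteq E$ and $e\in U$, let

$$\psi_{U,U'}(e)=\frac1\Lambda\sum_{r\in\Gamma(e)}\mu_r\frac{Q_{U'}(r)}{Q_U(r)}.$$

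The average of $\psi_{U,U'}$ over $U$ is $\Lambda^{-1}\sum_r\mu_rQ_{U'}(r)\le1$. Hence $\psi_{U,U'}\le N$, and the sets

$$T_i(U,U')=\{e\in U:\psi_{U,U'}(e)>2^i\},\qquad0\le i<\ell,$$

have size at most $2^{-i}|U|$.

Let $\mathcal F_0$ consist of $E$ and all singletons. Form $\mathcal F_{d+1}$ by adding to $\mathcal F_d$ all nonempty sets $T_i(U,U')$ with $U,U'\in\mathcal F_d$ and $U'\subseteq U$. Members of these families are *cells*. The *rank* of a cell is the first $d$ at which it appears.

The catalog consists of the bundles $Y(U,t)$ with $U\in\mathcal F_{D_0}$ and $t\in[n]$. Since $|\mathcal F_{d+1}|\le(\ell+1)|\mathcal F_d|^2$ and $D_0$ is constant, it is computable in polynomial time. The remaining steps belong only to the analysis.

*Step 2: the tree.* Let $S$ be $\alpha_0$-cheap, with witness $R^*$ and size $s\le n$. Call a pair $(U,A)$, with $U$ a cell and $\emptyset\ne A\subseteq U$, *$j$-stable* if

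$$\frac{|A\cap T|}{|A|}\le K\Big(\frac{|T|}{|U|}\Big)^{u_j}\tag{4}$$

for every cell $T\subseteq U$ of rank at most $\operatorname{rank}(U)+D_j$.

If $T$ violates (4), replace $(U,A)$ by $(T,A\cap T)$. This multiplies $|A|/|U|^{u_j}$ by more than $K$. That quantity lies in $[1/N,N]$, so at most $M$ replacements produce a $j$-stable pair. We call this process *$j$-refinement*. It raises the rank by at most $MD_j$.

We build a tree of pairs $(U_\nu,S_\nu)$. Its root is $(E,S)$, which is trivially $0$-stable. Consider a vertex $\nu$ of depth $j<J$, and let $A$ be the part of $S_\nu$ not yet given to a child. While $|A|\ge|S_\nu|/(4J)$, create a child $\nu'$ as follows and remove $S_{\nu'}$ from $A$:

- if $j+1<J$, the child is a $(j+1)$-refinement of $(U_\nu,A)$;
- if $j+1=J$, the child is $(\{e\},\{e\})$ for some $e\in A$.

In both cases $|S_{\nu'}|/|U_{\nu'}|^{u_{j+1}}\ge|A|/|U_\nu|^{u_{j+1}}$. Therefore

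$$\frac{|S_\nu|}{|S_{\nu'}|}\le4J\Big(\frac{|U_\nu|}{|U_{\nu'}|}\Big)^{u_{j+1}}.\tag{5}$$

The sets $S_\nu$ at each depth are disjoint. At least $(1-1/(4J))^Js\ge3s/4$ items reach a leaf. All cells in the tree have rank at most $M\sum_{j=1}^JD_j<D_0$.

Since $MD_{j+1}+1\le D_j$, stability of $\nu$ applies to every nonempty $T_i(U_\nu,U_{\nu'})$. Splitting the values of $\psi$ into dyadic ranges gives

$$\frac1{|S_\nu|}\sum_{e\in S_\nu}\psi_{U_\nu,U_{\nu'}}(e)^{u_j}\le1+\sum_{i<\ell}2^{(i+1)u_j}K2^{-iu_j}\le3K\ell.\tag{6}$$

Place the bundle $Y(U_\nu,|S_\nu|)$ at each non-root vertex. The total weight is at most $J\ell s$. Let $B$ be the set of leaf items not served by the bundles on their paths. If $|B|\le s/4$, at least $s/2$ items are served, and the tree is a plan for them. So suppose that $|B|>s/4$.

*Step 3: a random missed resource.* For $e\in B$, the resources of $\Gamma(e)\cap R^*$ missed by its path have mass at least $1/2$. Let $\pi_e$ be the probability distribution on them that is proportional to mass. Then $\pi_e(r)\le2\mu_r$. Define

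$$P_\nu(r)=\frac1{|S_\nu|}\sum_{e\in B\cap S_\nu}\pi_e(r).$$

Choose $e\in B$ uniformly, and then choose $r$ according to $\pi_e$. Let $\nu_0,\dots,\nu_J$ be the path of $e$. Abbreviate $s_j=|S_{\nu_j}|$, $U_j=U_{\nu_j}$, $P_j=P_{\nu_j}(r)$ and $Q_j=Q_{U_j}(r)$. Consider the positive random variables

$$Z=\frac{w_r}{sP_0},\qquad X_j=\frac{P_j}{P_{j+1}}\Big(\frac{Q_{j+1}}{Q_j}\Big)^{u_j}\quad(0\le j<J).$$

The probability that the path visits $\nu$ and the chosen resource is $r$ equals $|S_\nu|P_\nu(r)/|B|$. Hence

$$\mathbb EZ\le w(R^*)/|B|\le4/\alpha_0.$$

For a child $\nu'$ of a vertex $\nu$ of depth $j$, we have

$$\sum_{r:\,P_\nu(r)>0}P_\nu(r)\Big(\frac{Q_{U_{\nu'}}(r)}{Q_{U_\nu}(r)}\Big)^{u_j}\le\frac1{|S_\nu|}\sum_{e\in B\cap S_\nu}\big(2\Lambda\,\psi_{U_\nu,U_{\nu'}}(e)\big)^{u_j}\le6K\ell\Lambda^{u_j}.$$

The first inequality uses Jensen's inequality for each $\pi_e$, together with $\pi_e\le2\mu$. The second uses (6).

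Multiply this bound by $|S_{\nu'}|/|B|$ and sum over all $\nu'$ of depth $j+1$. This yields $\mathbb EX_j\le24K\ell\Lambda^{u_j}$. Applying $\mathbb E\ln X\le\ln\mathbb EX$ to each factor separately, we obtain

$$\exp\mathbb E\ln\Big(Z\prod_{j<J}X_j\Big)\le\frac4{\alpha_0}(24K\ell)^J\Lambda^{(J-1)/2}.\tag{7}$$

*Step 4: a pointwise lower bound.* At the leaf, $P_J=\pi_e(r)$ and $Q_J=1$. The product therefore telescopes:

$$Z\prod_{j<J}X_j=\frac{w_r}{s\,\pi_e(r)}\prod_{j=1}^JQ_j^{-1/J}\ge\frac1{2s}\prod_{j=1}^J\Big(\frac{w_r}{\mu_rQ_j}\Big)^{1/J}\ge\frac1{4\Lambda s}\prod_{j=1}^Js_j^{1/J}.\tag{8}$$

The last inequality is Lemma 4, since $r$ lies in no bundle on the path.

Let $d_j=\ln(s_j/s_{j+1})\ge0$. Since $s_J=1$,

$$\ln s-\frac1J\sum_{j=1}^J\ln s_j=\sum_{j<J}(1-u_j)d_j=(1-2\xi)\ln s+\sum_{j<J}(2\xi-u_j)d_j.$$

The first term on the right is at most $(1-2\xi)\xi\ln N$, because either $\xi=1/2$ or $s\le n=N^\xi$.

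In the second term, drop the summands with $u_j>2\xi$. For the others, the AM–GM inequality gives $(2\xi-u_j)u_{j+1}\le(\xi+\frac1{2J})^2$. Now use (5) and $\sum_j\ln(|U_j|/|U_{j+1}|)\le\ln N$. The second term is at most $(\xi+\frac1{2J})^2\ln N+J\ln(4J)$.

Consequently, the right side of (8) is always at least

$$\frac1{4\Lambda(4J)^J}\,N^{-\theta-\frac1{2J}-\frac1{4J^2}}.$$

Comparing this with (7) gives

$$\alpha_0\le16(96JK\ell)^J\Lambda^{(J+1)/2}N^{\theta+\frac1{2J}+\frac1{4J^2}}.$$

Finally, $K^J=N^{1/(8J^2)}$ and $\ell^J=O_J(N^{1/(8J^2)})$. For a large enough $C_J$, this contradicts the definition of $\alpha_0$. □

### 5.2 Systems of Arbitrary Load

**Theorem 3.** *There is a constant $C$ such that, for every resource system, a $CN^{0.3315}$-catalog of height 14 can be computed in polynomial time.*

*Proof.* Put $\alpha_0=CN^{0.3315}$ and $L=N^{0.0057}$. For each $s\in[n]$, let $Y_0=Y(E,s)$. Call an item *light* if $\rho_{Y_0}(e)\le L$. Divide the other items into classes $X<\rho_{Y_0}(e)\le2X$, where $X=2^iL$ and $0\le i<\ell$. The catalog contains, for every $s$:

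- the bundles $\emptyset$ and $Y_0$;
- the catalog of Theorem 2 with $J=13$, for the light items with the resources of $Y_0$ removed;
- all bundles $Y(U,t)$, where $t\in[n]$ and $U\ne\emptyset$ consists of the items of one class that use one given resource.

Let $S$ be $\alpha_0$-cheap, with witness $R^*$ and size $s\le n$.

Suppose first that at least half of $S$ is light. These items form an $(\alpha_0/2)$-cheap set in a system of load $L$. Since

$$\frac14+7\Big(\frac1{169}+0.0057\Big)<0.3315,$$

Theorem 2 applies when $C$ is large. Its proof gives a tree of weight at most $13\ell s$ that serves at least $s/4$ items. Put $Y_0$ at its root and add a new root above it. This is a plan of height 14.

Otherwise, one class contains a set $S'\subseteq S$ of size at least $s/(2\ell)$. Each item of $S'$ has mass at least $X-\frac12\ge X/2$ in $R^*\setminus Y_0$. Since $w(R^*)\le s/\alpha_0$, averaging gives a resource $r\in R^*\setminus Y_0$ used by

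$$t\ge\frac{\alpha_0XD}{4\ell}$$

items of $S'$, where $D=w_r/\mu_r\ge1$. Let $U$ be the items of this class that use $r$. Inequality (3) for $Y_0$ gives $|U|\le3XDN/s$.

Let $Y=Y(U,t)$. Any item $e\in S'\cap U$ not served by $Y$ satisfies

$$\sum_{r'\in(\Gamma(e)\cap R^*)\setminus Y}\frac{\mu_{r'}}{1+\rho_Y(e)}\ge\frac{\rho_Y(e)-1/2}{1+\rho_Y(e)}\ge\frac14.$$

Summing (3) over $R^*\setminus Y$ bounds the number of such items by

$$\frac{4w(R^*)|U|}{t}\le\frac{12XDN}{\alpha_0t}.$$

This is at most $t/2$ whenever $\alpha_0^3L\ge384\ell^2N$. That condition holds for large $C$, because $\alpha_0^3L=C^3N^{1.0002}$. So $Y$ has weight at most $\ell t$ and serves at least $t/2$ items of $S$. A path carrying $Y$ and 13 empty bundles is a plan for them. □

Theorems 1, 2 and 3 together give our main result.

**Theorem 4.** *Fix $\beta\in[0,1)$. Let $f$ be a $\beta$-discount cost of width $\Delta$, and let $g$ be a normalized monotone $k$-submodular function. Under any matroid constraint, the following approximation ratios for minimizing $f/g$ are achievable in deterministic polynomial time:*

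*(a) $O(N^{(1-\beta)\theta+\varepsilon})$ for every fixed $\varepsilon>0$, provided that $\Delta\le N^\delta$, where $\delta>0$ depends only on $\varepsilon$;*

*(b) $O(N^{(1-\beta)(\theta+3\sqrt{1-\beta})}\log2\Delta)$ for every $\Delta$;*

*(c) $O(N^{0.332(1-\beta)}\log2\Delta)$ for every $\Delta$.*

*Proof.* For (a), use Theorem 2 with $(J+1)/J^2\le\varepsilon/2$ and $\delta=1/J^2$. Then $\alpha_0=O(N^{\theta+\varepsilon/2})$.

For (b), use Theorem 2 with $J=\lceil(1-\beta)^{-1/2}\rceil$ and $\Lambda\le2N^{1-\beta}$. Then $\alpha_0=O(N^{\theta+(J+1)(1-\beta)})$, and $(J+1)(1-\beta)<3\sqrt{1-\beta}$.

For (c), use Theorem 3.

In each case, apply Theorem 1. The slack in the exponent absorbs the factor $\ell^2$. □

## 6 Hardness of Approximation

We use Conjecture 1.5 of [6], read as applying to randomized algorithms.

**Conjecture (Hypergraph Dense versus Random).** Fix an integer $\Delta$ and constants $0<a'<a<\Delta-1$. Let $h$ be a fixed positive power of $m$, rounded down, with $h^{1+a'}\le m^{(1+a)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $\Delta$-uniform hypergraphs on $m$ vertices:

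- *Random:* each hyperedge is present independently with probability $m^{a-\Delta+1}$.
- *Dense:* the hypergraph is arbitrary, but some $h$ vertices induce average degree at least $h^{a'}$.

**Theorem 5.** *Assume the conjecture. Fix $\beta\in[0,1)$, $\kappa\ge0$ and $\varepsilon>0$, and let $k=\lceil n^\kappa\rceil$. For some constant width, no randomized polynomial-time algorithm achieves the ratio $O(N^{(1-\beta)\theta-\varepsilon})$. This holds without a matroid constraint, and with $\varphi_q(z)=z^\beta$ for all $q$ and all $z>0$.*

*Proof.* We may replace $\xi$ by its limit $\min\{1/2,\,1/(1+\kappa)\}$. Fix $0<\eta<\min\{\varepsilon,1\}$, and set

$$a=1/\xi-1\ge1,\qquad a'=a-\eta,\qquad h=\lfloor m^\xi\rfloor,\qquad s=\lfloor h^{1+a'}/\Delta\rfloor,$$

where $\Delta$ is a constant with $\xi\eta(\Delta-2)\ge a+1$. Then $s\le h^{1+a'}\le m^{1-\xi\eta}$, so the conjecture applies.

Let $n$ be the least integer with $N=n\lceil n^\kappa\rceil\ge m^{1+a}$. Then $N=\Theta(m^{1/\xi})$ and $n=\Omega(m)$. If the hypergraph has more than $N$ hyperedges, answer "dense". This has probability $o(1)$ in the random case.

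Otherwise, map the hyperedges to items by a uniformly random injection. Create one cost term per vertex, with coefficient one for each item whose hyperedge contains that vertex. Give each unused item a private term with coefficient one. Let $g(\mathbf x)=\min\{|\mathbf x|,s\}$.

*Random case.* For $1\le t\le s$, the probability that some $t$ vertices contain $t$ hyperedges is at most

$$\binom mt\binom{t^\Delta}{t}m^{(a-\Delta+1)t}\le\Big(\mathrm e^2m^a(t/m)^{\Delta-2}\Big)^t\le(\mathrm e^2/m)^t.$$

So with high probability, any $t\le s$ hyperedges cover at least $t$ vertices. Each nonzero term costs at least one. Thus $f\ge g$ on all labelings, and $\mathrm{OPT}\ge1$.

*Dense case.* Fix $s$ hyperedges on $h$ vertices. The expected number of pairs among them mapped to the same element of $V$ is at most $s^2/n=o(s)$. With high probability, at least $s/2$ of them form a labeling $\mathbf x$. By concavity, $f(\mathbf x)\le h^{1-\beta}(\Delta|\mathbf x|)^\beta$. Hence

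$$\mathrm{OPT}=O\big((h/s)^{1-\beta}\big)=O\big(N^{-(1-\beta)(\theta-\eta\xi^2)}\big),$$

where we used $h=\Theta(N^{\xi^2})$ and $\xi^2a=\theta$.

An algorithm with the stated guarantee would return a labeling of ratio $o(1)$ in the dense case. It would therefore distinguish the two cases. □

## 7 Conclusion

For $\beta$-discount costs of subpolynomial width, RS-$k$ minimization can be approximated with exponent $(1-\beta)\theta+\varepsilon$. Under the Hypergraph Dense versus Random conjecture, this is optimal. The lower bound uses only a truncated count as its quality function. In this regime, then, arbitrary monotone $k$-submodular quality and a matroid constraint cost nothing in the exponent.

**Extensions.** We have not determined the exponent for unrestricted width. For $k\le n$, our bounds place it between $(1-\beta)/4$, conditionally, and $(1-\beta)\min\{0.332,\ \frac14+3\sqrt{1-\beta}\}$. The two bounds agree only to first order as $\beta\to1$.

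Theorem 5 needs a width that grows as $\varepsilon$ shrinks, so better exponents may be possible for each particular width. Finally, our running time is a polynomial of very large degree. It would be useful to know whether much smaller catalogs exist.
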